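\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\B}{\ensuremath{\mathsf{B}}}
\newcommand{\ax}{\ensuremath{\mathsf{Axiom}}}
\newcommand{\jn}{\ensuremath{\mathsf{Join}}}
\newcommand{\res}{\ensuremath{\mathsf{res}}}
\newcommand{\fa}{\ensuremath{\mathsf{false}}}
\newcommand{\tr}{\ensuremath{\mathsf{true}}}
\newcommand{\ts}{\ensuremath{\mathsf{TS}}}

\begin{document}

\title{Resolution Simulates Join-Only OBDD Refutations\\ Quasi-Polynomially, but Not Polynomially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A formula in Conjunctive Normal Form (CNF) can be refuted by resolution, or by joining the Ordered Binary Decision Diagrams (OBDDs) of its clauses under one fixed variable order. Tveretina claimed in 2017 that such an OBDD refutation of size $n$ yields a resolution refutation of size $O(n^2)$.

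That statement is false, as Buss, Itsykson, Knop and Sokolov showed in 2018. We give a short, self-contained counting proof of their result that size $n^{\Omega(\log n)}$ can be necessary.

We then prove a corrected statement by an elementary argument: size $n^{O(\log^2 n)}$ is always sufficient. Hence the conclusion drawn from the original claim does hold. No family of CNFs has join-only, fixed-order OBDD refutations of polynomial size and needs resolution refutations of exponential size. This answers a question of Groote and Zantema.
\end{abstract}

\section{Introduction}

The run of a satisfiability algorithm on an unsatisfiable formula can be read as a proof. Comparing the lengths of such proofs shows what one family of algorithms can achieve that another cannot.

{\bf Proof systems.}
Atserias, Kolaitis and Vardi \cite{AKV04} placed reasoning with OBDDs in the framework of Cook and Reckhow \cite{CR79}. We study the basic form of their system. The rule $\ax$ introduces the OBDD of a clause, and the rule $\jn$ forms the conjunction of two OBDDs. Throughout the paper an \emph{OBDD refutation} starts from a CNF, uses these two rules only, and keeps one variable order.

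{\bf Efficiency of proof systems.}
A simulation of one system by another is polynomial if proofs of size $n$ turn into proofs of size $n^{O(1)}$. It is quasi-polynomial if they turn into proofs of size $2^{(\log n)^{O(1)}}$. Either kind excludes an exponential separation, by which we mean a growth from $n$ to $2^{n^{\Omega(1)}}$.

{\bf Resolution versus OBDDs.}
Groote and Zantema \cite{GZ03} separated the two methods exponentially, but their examples favouring OBDDs are not given to the OBDD procedure as CNFs. They asked whether CNFs can have polynomial OBDD refutations and only exponential resolution refutations. Tveretina \cite[Theorem~1]{T17} proposed a negative answer through the claim that every OBDD refutation of size $n$ yields a resolution refutation of size $O(n^2)$.

{\bf Previous work.}
The closest result to ours is that of Buss, Itsykson, Knop and Sokolov \cite{BIKS18}. They gave CNFs with polynomial OBDD refutations that require quasi-polynomial size in resolution. This disproves the claim of \cite{T17}, but does not decide whether the gap can be exponential. Peltier \cite{P08} obtained a polynomial simulation of OBDDs by resolution with the extension rule. In the opposite direction, some CNFs are easy for resolution and exponentially hard for OBDD refutations \cite{TSZ10}. Berkholz and Micun \cite{BM26} give a recent comparison of OBDD systems and their generalisations.

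{\bf Main result.}
Since the quadratic bound is false, we cannot offer a proof of it. We give a direct disproof, followed by a bound that is true. The first theorem is due to \cite{BIKS18}.

\begin{theorem}\label{thm:lower}
For every $k\geq 3$ there is a CNF that has an OBDD refutation with the rules $\ax$ and $\jn$ of size $O(k^4 8^k)$, and whose resolution refutations all have size at least $3^{-k}(3/2)^{2k^2/9}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
If a CNF has an OBDD refutation of size $n\geq 2$ with the rules $\ax$ and $\jn$ and a fixed variable order, then it has a resolution refutation of size $n^{O(\log^2 n)}$.
\end{theorem}

For Theorem~\ref{thm:lower} we use Tseitin's parity formulas on complete graphs. As we recall it, these are also the formulas of \cite{BIKS18}, where the lower bound passes through the size--width theorem of Ben-Sasson and Wigderson \cite{BW01}. Here a single union bound suffices. Its ingredients, namely critical assignments, a subadditive measure and a random restriction, are classical \cite{H85,U87,BP96,BW01}.

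We have not found Theorem~\ref{thm:upper} in the literature. It allows clauses of any length, and an OBDD may be used any number of times. The proof does not follow the construction or the reduction of the diagrams. It cuts the variable order in the middle, decides for each clause which half is to satisfy it, and applies induction to the two halves. The decisions come from a halving argument of the kind used in online learning \cite{L88} and communication complexity \cite{Y91}.

{\bf The remainder of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:systems} fix the notation and the two proof systems. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:sim}, which does not depend on Section~\ref{sec:lower}, carries out the induction step of the simulation. Section~\ref{sec:main} derives Theorem~\ref{thm:upper}, and Section~\ref{sec:concl} states what is left open.

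\section{Preliminaries}\label{sec:prelim}

\subsection{Clauses and Conjunctive Normal Forms}

We treat a clause as a set of literals, write $C\vee D$ for the union of two clauses, and write $\bot$ for the empty clause. A clause with two complementary literals is a tautology. A CNF is a finite set of clauses that are not tautologies. We write $F\models D$, and call $D$ a consequence of $F$, if every model of $F$ satisfies $D$. We write $F\equiv G$ if $F$ and $G$ define the same Boolean function.

For a partial assignment $\rho$, the restriction $F|_\rho$ arises from $F$ by discarding the satisfied clauses and deleting the falsified literals from the others. Logarithms are binary.

\subsection{Ordered Binary Decision Diagrams}

Fix a variable order $x_1\prec x_2\prec\cdots$. An OBDD is a rooted acyclic graph with leaves $\tr$ and $\fa$. Each inner node tests a variable and has one successor for each value, and the tested variables increase along every path. The size $|\B|$ counts the inner nodes.

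We use two standard facts \cite{B86}. First, every OBDD $\B$ has a unique equivalent reduced OBDD $\B^{\downarrow}$, in which distinct nodes compute distinct functions. Second, the product construction gives an OBDD $\B\wedge\B'$ for the conjunction, with at most one node for each pair of a node of $\B$ and a node of $\B'$.

\begin{definition}[Width]\normalfont
A CNF $F$ has \emph{width at most $w$} if, for every $i$, the restrictions $F|_u$ by the assignments $u$ to $x_1,\dots,x_i$ define at most $w$ distinct functions.
\end{definition}

Thus width refers to the function of $F$, and not to the length of its clauses. If $\B$ represents $F$, then $F|_u$ is computed at the node to which $u$ leads. So $F$ has width at most $|\B|+2$. Conversely, if $F$ has width at most $w$, then $\B^{\downarrow}$ has at most $w$ nodes for each variable.

\section{The Two Proof Systems}\label{sec:systems}

We measure size as in \cite{T17}.

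\begin{definition}[OBDD refutation]\normalfont
An OBDD refutation of a CNF $\varphi$ is a sequence $\B_1,\dots,\B_\ell$ that begins with OBDDs for the clauses of $\varphi$ ($\ax$), continues with OBDDs $\B_i=\B_j^{\downarrow}\wedge\B_{j'}^{\downarrow}$ where $j<j'<i$ ($\jn$), and has $\B_\ell^{\downarrow}=\fa$. Its size is $\sum_i|\B_i|$.
\end{definition}

\begin{definition}[Resolution refutation]\normalfont
A resolution step derives the clause $\res(x\vee C,\lnot x\vee D)=C\vee D$, where $C\vee D$ is not a tautology and does not mention $x$. A resolution refutation of $\varphi$ lists the clauses of $\varphi$ and continues with resolution steps on earlier clauses until $\bot$ appears. Its size is the number of clauses listed.
\end{definition}

The simulation uses only the following property of OBDD refutations.

\begin{definition}[Buildable CNF]\normalfont
A CNF is \emph{$w$-buildable} if it has width at most $w$ and either has at most one clause or is the union of two $w$-buildable proper subsets.
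\end{definition}

Any union of two $w$-buildable CNFs that has width at most $w$ is $w$-buildable, because a part that is not proper equals the union.

\begin{lemma}\label{lem:build}
\begin{enumerate}
\item If $\varphi$ has an OBDD refutation of size $n$, then some unsatisfiable subset of $\varphi$ is $(n+2)$-buildable.
\item Every restriction of a $w$-buildable CNF is $w$-buildable.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each $\B_i$ represents the set of clauses from which it was obtained. This set has width at most $n+2$, and $\jn$ takes the union of two such sets.

2. Restriction commutes with union, so by induction it suffices to see that it does not increase width. This follows from $(F|_\rho)|_u=(F|_{u'})|_\rho$, where $u'$ is $u$ with its values overwritten by those of $\rho$ wherever both are defined. \qed
\end{proof}

Given a set $\Delta$ of clauses derived so far, we call a clause \emph{known} if it is a tautology or contains a clause of $\Delta$, and \emph{unknown} otherwise. A known clause stays known when literals are added to it or when $\Delta$ grows. The next lemma is the usual way of undoing a restriction in resolution.

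\begin{lemma}\label{lem:lift}
Let $E$ be a clause that is not a tautology, and let $\rho$ be the assignment to its variables that falsifies it. Let $\psi$ be a CNF such that $E\vee P$ is known for all $P\in\psi$. If $\psi|_\rho$ can be refuted in $t$ steps, then at most $t$ further steps from $\Delta$ make $E$ known.
\end{lemma}

\begin{proof}
A clause $Q$ of the refutation shares no variable with $E$, so $E\vee Q$ is not a tautology. For each $Q$ in turn we obtain a clause $Q'\subseteq E\vee Q$. If $Q$ is the restriction of $P\in\psi$, then $E\vee Q=E\vee P$, and $\Delta$ supplies $Q'$. Suppose $Q=\res(Q_1,Q_2)$, resolved on $x$. If $Q_1'$ or $Q_2'$ does not mention $x$, take it as $Q'$. Otherwise take $Q'=\res(Q_1',Q_2')$. For $Q=\bot$ we get $Q'\subseteq E$. \qed
\end{proof}

\section{Failure of Polynomial Simulation}\label{sec:lower}

Take a variable $x_e$ for each edge $e$ of the complete graph on $\{1,\dots,k\}$. Attach to each vertex $v$ the equation
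$$\sum_{e\ni v}x_e=c_v \pmod 2,\qquad\text{where } c_1=1 \text{ and } c_2=\dots=c_k=0.$$
The CNF $\ts_k$ expresses each equation by $2^{k-2}$ clauses on its $k-1$ variables. Each variable occurs in two equations, so every assignment violates an odd number of them. In particular, $\ts_k$ is unsatisfiable.

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{The OBDD refutation.} Join the clauses one at a time, vertex by vertex. An intermediate CNF consists of some whole equations and some clauses of one further vertex $v$. After fixing an initial segment of the variables, its function is determined by the $k$ partial sums modulo 2 and the values of the fixed edges at $v$. So its width is at most $4^k$, and its reduced OBDD has size at most $k^2 4^k$. The product with the next clause has size $O(k^3 4^k)$, and there are fewer than $k2^k$ joins.

\smallskip
\emph{The resolution bound.} Consider a refutation of size $s$. Choose a random partial assignment $\rho$ as follows. The edges at vertex $1$ stay unassigned. Every other edge is independently set to $0$, set to $1$, or left unassigned, with probability $1/3$ each.

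Call a total assignment \emph{$v$-critical} if it extends $\rho$ and violates the equation of $v$ and no other. One exists for every $v$: the edges at vertex $1$ let us choose which of the equations $2,\dots,k$ hold, and the total number of violated equations is odd. Put
$$U_\rho(C)=\{v\mid \text{some $v$-critical assignment falsifies } C\}.$$
This set has at most one element for $C\in\ts_k$ and has $k$ elements for $C=\bot$. Moreover, $U_\rho(\res(C,D))\subseteq U_\rho(C)\cup U_\rho(D)$. Hence, for every $\rho$, the first clause $C$ of the refutation with $|U_\rho(C)|>k/3$ has $|U_\rho(C)|\leq 2k/3$.

Now fix a clause $C$ of the refutation and a vertex set $U$ with $k/3<|U|\leq 2k/3$, and suppose that $U_\rho(C)=U$. Let $e=\{u,v\}$ be an edge avoiding vertex $1$, with $u\in U$ and $v\notin U$. Take a $u$-critical assignment falsifying $C$.
\begin{itemize}
\item If $x_e$ occurs in $C$, then $\rho$ does not give it the value that satisfies $C$.
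\item If $x_e$ does not occur in $C$, then $\rho$ does not leave it unassigned. Otherwise flipping $x_e$ would give a $v$-critical assignment falsifying $C$.
\end{itemize}
In both cases one of the three outcomes for $e$, determined by $C$ and $e$ alone, is excluded. There are at least $2k^2/9-k$ such edges. A union bound over $C$ and $U$ gives
$$1\leq s\cdot 2^k\cdot(2/3)^{2k^2/9-k},$$
which is the stated bound. \qed
\end{proof}

In terms of the size $n$ of the OBDD refutation, the lower bound is $n^{\Omega(\log n)}$. This contradicts Theorems~1 and~3 of \cite{T17}. So the estimate behind them, that each eliminated node costs at most as many resolution steps as there are input clauses \cite[Corollary~3]{T17}, cannot hold in general.

\section{Simulating OBDD Refutations by Resolution}\label{sec:sim}

Fix $m,w\geq1$ and put $r=\lfloor\log w\rfloor+1$, so that $2^r>w$. Let $T(d)$ be the least number such that every unsatisfiable $w$-buildable CNF with at most $m$ clauses and at most $2^d$ variables can be refuted in at most $T(d)$ resolution steps. This section proves that
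\begin{equation}\label{eq:rec}
T(d+1)\leq(2m+1)^{3r}\,T(d).
\end{equation}

Let $\varphi$ be such a CNF with at most $2^{d+1}$ variables. Variables that do not occur have no effect on width, so we omit them from the order. Divide the rest into an initial segment $X$ and a final segment $Y$, each with at most $2^d$ variables. Every clause is then $C=C^X\vee C^Y$, with \emph{halves} $C^X$ over $X$ and $C^Y$ over $Y$. The letters $a,a'$ denote assignments to $X$, and $b,b'$ denote assignments to $Y$.

\subsection{The Derivation}

Call a clause \emph{$j$-short} if it is a disjunction of at most $j$ halves of clauses of $\varphi$. There are at most $(2m+1)^j$ such clauses, and $\bot$ is among them. Start with $\Delta=\varphi$ and apply the following rule for as long as possible.
\begin{quote}
If an unknown $3r$-short clause can be made known by at most $T(d)$ further resolution steps, perform these steps and add their results to $\Delta$.
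\end{quote}
This takes at most $(2m+1)^{3r}T(d)$ steps. From now on, ``known'' refers to the final $\Delta$. To prove (\ref{eq:rec}) we have to show that $\bot$ is known. The fact that the rule no longer applies is used through the next lemma.

\begin{lemma}\label{lem:half}
Let $E$ be unknown and $3r$-short. Let $\psi$ be a $w$-buildable CNF with at most $m$ clauses, over $X$ alone or over $Y$ alone. If $E\vee P$ is known for all $P\in\psi$, then some assignment satisfies $\psi$ and falsifies $E$.
\end{lemma}

\begin{proof}
Being unknown, $E$ is not a tautology. Let $\rho$ be as in Lemma~\ref{lem:lift}. If the conclusion fails, then $\psi|_\rho$ is unsatisfiable. It is $w$-buildable by Lemma~\ref{lem:build}, so it can be refuted in at most $T(d)$ steps. By Lemma~\ref{lem:lift} the rule still applies to $E$, a contradiction. \qed
\end{proof}

\subsection{Splitting the Clauses}

A clause $D$ \emph{splits} a set $F\subseteq\varphi$ if, for every $C\in F$, at least one of $D\vee C^X$ and $D\vee C^Y$ is known. This property persists when literals are added to $D$. Lemma~\ref{lem:split} shows how to reach it by adding a few halves.

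\begin{lemma}\label{lem:split}
Let $G\subseteq\varphi$ have width at most $w$, and suppose that all its $r$-short consequences are known. For every unknown clause $D$ there is an $(r-1)$-short clause $E$ such that $D\vee E$ is unknown and splits $G$.
\end{lemma}

\begin{proof}
Group the models $(a,b)$ of $G$ according to the function $G|_a$. There are at most $w$ groups. If $(a,b)$ and $(a',b')$ lie in one group, then $(a,b')$ is also a model of $G$. So for $C\in G$, no group contains both an assignment falsifying $C^X$ and an assignment falsifying $C^Y$. Let $N(E)$ count the groups that contain an assignment falsifying $E$. Then
$$N(E\vee C^X)+N(E\vee C^Y)\leq N(E).$$

Begin with $E=\bot$. While $D\vee E$ does not split $G$, take $C\in G$ such that both $D\vee E\vee C^X$ and $D\vee E\vee C^Y$ are unknown. Add to $E$ a half of $C$ that gives the smaller value of $N$. This keeps $D\vee E$ unknown and at least halves $N(E)$.

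After $r$ rounds we would have $N(E)\leq w/2^r<1$. Then $E$ would be an $r$-short consequence of $G$, and $D\vee E$ would be known. So the process stops within $r-1$ rounds. \qed
\end{proof}

\subsection{Combining the Halves}

Once the clauses are split, we want to satisfy the chosen halves by Lemma~\ref{lem:half}. This needs care, because a set of halves of a buildable CNF may have large width.

\begin{example}\normalfont
The CNF consisting of $y$ and the clauses $x_i\vee x_{k+i}\vee y$ for $1\leq i\leq k$ is equivalent to $y$ and is $2$-buildable. For $Y=\{y\}$, the halves $x_i\vee x_{k+i}$ form a CNF with $2^k$ distinct subfunctions after $x_1,\dots,x_k$ are fixed. However, none of these halves is needed, since the other half $y$ is known.
\end{example}

Keeping only the $X$-halves that are needed always preserves the bound on the width. This is the main point in the proof of the next lemma.

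\begin{lemma}\label{lem:combine}
Let $F\subseteq\varphi$ be $w$-buildable. If an unknown $(3r-1)$-short clause $D$ splits $F$, then $F\not\models D$.
\end{lemma}

\begin{proof}
For a $w$-buildable $K\subseteq F$ put
$$K^*=\{C^X\mid C\in K \text{ and } D\vee C^Y\text{ is unknown}\}.$$
The CNF $K|_a$ is $w$-buildable by Lemma~\ref{lem:build}. It consists of the halves $C^Y$ of those $C\in K$ for which $a$ falsifies $C^X$. Therefore
\begin{equation}\label{eq:known}
\text{if $a$ satisfies $K^*$, then $D\vee P$ is known for all $P\in K|_a$.}
\end{equation}

We claim that the truth value of $K^*$ at $a$ depends only on the function $K|_a$. Suppose that $a$ satisfies $K^*$ and $K|_a\equiv K|_{a'}$. Take any $C\in K$ with $D\vee C^Y$ unknown. By (\ref{eq:known}), Lemma~\ref{lem:half} applies to $E=D\vee C^Y$ and $\psi=K|_a$. It gives a $b$ that satisfies $K|_a$ and falsifies $C^Y$. Then $(a',b)$ satisfies $K$, so $a'$ satisfies $C^X$. Thus $a'$ satisfies $K^*$, as claimed.

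Now let $u$ and $u'$ assign the same initial segment of $X$. If $K|_u\equiv K|_{u'}$, then the claim, applied to each common completion of $u$ and $u'$ on $X$, gives $K^*|_u\equiv K^*|_{u'}$. As $K^*$ has no variables outside $X$, it has width at most $w$. The map $K\mapsto K^*$ commutes with union and does not increase the number of clauses. By induction on $|K|$, every $K^*$ is therefore $w$-buildable.

Since $D$ splits $F$, the clause $D\vee P$ is known for all $P\in F^*$. Lemma~\ref{lem:half} gives an $a$ that satisfies $F^*$ and falsifies $D^X$. By (\ref{eq:known}), it also gives a $b$ that satisfies $F|_a$ and falsifies $D^Y$. So $(a,b)$ satisfies $F$ and falsifies $D$. \qed
\end{proof}

\subsection{The Invariant}

Lemmas~\ref{lem:split} and~\ref{lem:combine} show that the following property survives each join.

\begin{lemma}\label{lem:inv}
If $F\subseteq\varphi$ is $w$-buildable, then every $r$-short consequence of $F$ is known.
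\end{lemma}

\begin{proof}
We use induction on $|F|$. If $|F|\leq1$, a consequence of $F$ is a tautology or contains the clause of $F$, so it is known.

Otherwise $F=G\cup H$ for $w$-buildable proper subsets $G$ and $H$. Let $D$ be $r$-short and unknown. By the induction hypothesis we can apply Lemma~\ref{lem:split} to $G$ and then to $H$. This gives an unknown $(3r-2)$-short clause $D'=D\vee E_1\vee E_2$ that splits both, and hence splits $F$. By Lemma~\ref{lem:combine}, $F\not\models D'$, and so $F\not\models D$. \qed
\end{proof}

The CNF $\varphi$ is itself $w$-buildable, and $\bot$ is an $r$-short consequence of it. Hence $\bot$ is known, that is, $\bot\in\Delta$. This proves (\ref{eq:rec}).

\section{The Main Result}\label{sec:main}

We first give the bound in terms of the separate parameters.

\begin{theorem}\label{thm:param}
An unsatisfiable $w$-buildable CNF with at most $m$ clauses and at most $v$ variables, where $v\geq1$, can be refuted in at most
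$$(2m+1)^{3(\lfloor\log w\rfloor+1)\lceil\log v\rceil}$$
resolution steps.
\end{theorem}

\begin{proof}
An unsatisfiable CNF with at most one variable contains $\bot$ or two complementary unit clauses, so $T(0)\leq1$. Now apply (\ref{eq:rec}) $\lceil\log v\rceil$ times. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The OBDD of a clause has a node for each variable of the clause. So the given CNF has at most $n$ variables and at most $n+1$ clauses. By Lemma~\ref{lem:build} it has an unsatisfiable $(n+2)$-buildable subset. Theorem~\ref{thm:param} refutes this subset in $n^{O(\log^2 n)}$ steps, and listing the initial clauses adds at most $n+1$ to the size. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For CNFs, the worst-case size of a resolution refutation replacing a join-only, fixed-order OBDD refutation of size $n$ lies between $n^{\Omega(\log n)}$ and $n^{O(\log^2 n)}$. The polynomial simulation claimed in \cite{T17} does not exist, but the negative answer to the question of Groote and Zantema is correct for this system.

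The two exponents differ by a logarithmic factor, which in our proof is the depth of the recursion on the variables. We do not know whether this factor can be removed. Our upper bound makes no claim about OBDD systems with projection, weakening or reordering.

\begin{thebibliography}{99}

\bibitem{AKV04} A.~Atserias, P.~G. Kolaitis, M.~Y. Vardi. Constraint propagation as a proof system. In \emph{CP 2004}, LNCS 3258, 77--91, 2004.

\bibitem{BP96} P.~Beame, T.~Pitassi. Simplified and improved resolution lower bounds. In \emph{FOCS 1996}, 274--282, 1996.

\bibitem{BW01} E.~Ben-Sasson, A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{Journal of the ACM} 48(2), 149--169, 2001.

\bibitem{BM26} C.~Berkholz, M.~Micun. Proof systems based on structured circuits. In \emph{SAT 2026}, LIPIcs 377, article 6, 2026. Extended version: arXiv:2605.12378.

\bibitem{B86} R.~E. Bryant. Graph-based algorithms for Boolean function manipulation. \emph{IEEE Transactions on Computers} 35(8), 677--691, 1986.

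\bibitem{BIKS18} S.~Buss, D.~Itsykson, A.~Knop, D.~Sokolov. Reordering rule makes OBDD proof systems stronger. In \emph{CCC 2018}, LIPIcs 102, 16:1--16:24, 2018. Also ECCC TR18-041.

\bibitem{CR79} S.~A. Cook, R.~A. Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic} 44(1), 36--50, 1979.

\bibitem{GZ03} J.~F. Groote, H.~Zantema. Resolution and binary decision diagrams cannot simulate each other polynomially. \emph{Discrete Applied Mathematics} 130(2), 157--171, 2003.

\bibitem{H85} A.~Haken. The intractability of resolution. \emph{Theoretical Computer Science} 39, 297--308, 1985.

\bibitem{L88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2(4), 285--318, 1988.

\bibitem{P08} N.~Peltier. Extended resolution simulates binary decision diagrams. \emph{Discrete Applied Mathematics} 156(6), 825--837, 2008.

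\bibitem{T17} O.~Tveretina. Resolution simulates ordered binary decision diagrams for formulas in conjunctive normal form. arXiv:1701.02275, 2017.

\bibitem{TSZ10} O.~Tveretina, C.~Sinz, H.~Zantema. Ordered binary decision diagrams, pigeonhole formulas and beyond. \emph{Journal on Satisfiability, Boolean Modeling and Computation} 7(1), 35--58, 2010.

\bibitem{U87} A.~Urquhart. Hard examples for resolution. \emph{Journal of the ACM} 34(1), 209--219, 1987.

\bibitem{Y91} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43(3), 441--466, 1991.

\end{thebibliography}

\end{document}
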